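\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\risk}{\mathfrak{R}_N}

\title{Optimal approximation of noisy functions\\ on arbitrary compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy function on an interval can be approximated far below the noise level by sampling it at Chebyshev points. We construct points that play this role on any compact set $K\subset\R^d$. We assume that a continuous function $f$ can be evaluated at points of our choice, repetitions allowed, with independent Gaussian noise of variance $\sigma^2$. Let $D_n$ be the dimension of the polynomials of degree at most $n$ on $K$, and $E_n(f)$ the error of best uniform approximation. A greedy algorithm based on a ratio of Gram determinants yields at most $4^dD_n$ points and a linear approximation that is exact in degree $n$, with Lebesgue constant at most $2^{(d+1)/2}$. In particular, every compact set has optimal polynomial meshes. From $N\ge 2\cdot4^dD_n$ evaluations we obtain a polynomial whose uniform error is $O(E_n(f)+\sigma\sqrt{D_n\log(2D_n)/N})$ with high probability, with a constant depending only on $d$. For infinite $K$ and classes defined by bounds on $E_n(f)$, this gives the minimax rate as $N\to\infty$, even among sequential sampling schemes. If the bounds decay rapidly, for example geometrically, we also find the exact constant. Finally, suppose that $\sigma$ is known and the degree must be chosen from the data, among those with $D_n\le N/\log^2N$. At a fixed confidence level, the resulting loss on the worst compact set is of order $\sqrt{\log N}$ for points fixed in advance, and of order $\sqrt{\log\log N}$ for sequential sampling.
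\end{abstract}

\section{Introduction}

Polynomial approximation on $[-1,1]$ owes much of its success to the Chebyshev points. A polynomial of degree $n$ is controlled by its values at $O(n)$ of them, and simple linear formulas turn these values into near-best uniform approximations \cite{atap}. The same points work well when the evaluations are noisy, that is, when we observe
\begin{equation}\label{eq:model}
y_i=f(\xi_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2)\ \text{independent},\qquad i=1,\dots,N.
\end{equation}
Matsuda and Nakatsukasa \cite{MN} showed that the Chebyshev interpolant of such data, truncated at degree $n$, has uniform error $O(\sqrt n\,E_n(f)+\sigma\sqrt{n/N})$ up to logarithmic factors. Here $E_n(f)$ is the error of best uniform approximation of degree $n$. The convergence is thus spectral at first, and continues below the noise level at roughly the Monte Carlo rate. Nakatsukasa and Zhang \cite{NZ} treated noise of varying size by sampling the points repeatedly.

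The first question raised at the end of \cite{MN} is what happens on unions of intervals, in higher dimensions and on irregular domains. Let $K\subset\R^d$ be compact, let $\cP_n$ be the space of polynomials of total degree at most $n$ restricted to $K$, and put
\begin{equation}\label{eq:eta}
D_n=\dim\cP_n,\qquad \eta_n=\sigma\sqrt{\frac{2D_n\log(2D_n)}{N}}.
\end{equation}
Two known tools apply without assumptions on $K$. Least squares with a Kiefer--Wolfowitz design \cite{KW} has the smallest possible maximal variance, but the general bound on its bias is of order $\sqrt{D_n}\,E_n(f)$. For a Lipschitz function of two variables this need not tend to zero. A minimax fit on the meshes of Bloom, Bos, Calvi and Levenberg \cite{BBCL} has bias $O(E_n(f))$, but these meshes have of order $D_n\log^dD_n$ points, and the variance bound grows by the same logarithmic factor.

In this paper we show that neither loss is necessary. We assume that the sample points can be chosen freely in $K$ and repeated, and we regard $d$ as fixed. On every compact set, $N\ge2\cdot4^dD_n$ evaluations give a polynomial $p_n\in\cP_n$ with
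\begin{equation}\label{eq:main}
\|p_n-f\|_\infty\le C\,\bigl(E_n(f)+\eta_n\bigr)
\end{equation}
with high probability, where $C$ depends only on $d$ (Corollary~\ref{cor:poly}). We also prove matching lower bounds. The main new step is the choice of the sampling measure, which is obtained by increasing a ratio of two Gram determinants (Theorem~\ref{thm:measure}). The results bear on two subjects.

\begin{itemize}
\item In numerical analysis, sets $X_n\subset K$ with $\|p\|_\infty\le C\max_{X_n}|p|$ for all $p\in\cP_n$ are called polynomial meshes \cite{CL}, and they are called optimal if $|X_n|=O(n^d)$. Kro\'o \cite{Kroo} constructed optimal meshes for several classes of domains and conjectured that they exist on all convex bodies. Bos and Vianello \cite{BV} observed that it suffices to bound the ratio of two Christoffel functions of some measure, and Dai and Prymak \cite{DP} proved the conjecture by establishing such a bound for Lebesgue measure. To our knowledge, the best result for general compact sets was the bound $O((n\log n)^d)$ of \cite{BBCL}. We obtain $O(D_n)$ points for every compact set in $\R^d$ or $\mathbb C^d$ (Corollary~\ref{cor:mesh}).

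The theory of optimal sampling \cite{CM,KU} applies to arbitrary spaces of dimension $D$. It gives near-best approximations in $L_2$, but loses a factor $\sqrt D$ in the uniform norm. For arbitrary spaces a loss of nearly this size cannot be avoided with polynomially many samples \cite{LSW}. We avoid it by using the fact that polynomials can be multiplied.

\item In statistics, uniform rates and constants are classical on intervals and other regular domains \cite{Stone,Korostelev,GLT}. Uniform bounds for series estimators are usually stated in terms of a Lebesgue constant, which must be estimated case by case \cite{BCCK}. For classes defined by bounds on $E_n(f)$ we find the minimax rate on every infinite compact set, and the exact constant when the bounds decay rapidly (Theorem~\ref{thm:minimax}). The set enters the answer only through the numbers $D_n$. The opposite regime, fixed degree and growing dimension on the Boolean cube, is studied in \cite{DMVV}.

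Degree selection, on the other hand, is sensitive to the set. With $\sigma$ known and at a fixed confidence level, competing with the best degree can cost a factor of order $\sqrt{\log N}$ if the points are fixed in advance, and $\sqrt{\log\log N}$ if they are chosen sequentially. For degrees with $D_n\le N/\log^2N$ it never costs more (Theorems~\ref{thm:adapt} and~\ref{thm:price}).
\end{itemize}

{\it Notation}. The set $K$ is compact and nonempty, and after scaling we assume $K\subset[-1,1]^d$. The norm $\|\cdot\|_\infty$ is the maximum over $K$, the function $f$ is continuous, and $E_n(f)=\min_{p\in\cP_n}\|f-p\|_\infty$. If $K$ has interior points then $D_n=\binom{n+d}{d}$, and if $K$ is infinite then $D_n\ge n+1$. Measures are positive and finitely supported in $K$, and $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

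\subsection{Motivation and illustration}

Call $\mu$ \emph{nondegenerate in degree $\ell$} if $\|\cdot\|_\mu$ is a norm on $\cP_\ell$. For $k\le\ell$ let $u_1,\dots,u_{D_k}$ be an orthonormal basis of $\cP_k$, and write
\[
H_k(x,z)=\sum_{i=1}^{D_k}u_i(x)u_i(z),\qquad H_k(x)=H_k(x,x)>0 .
\]
The least-squares fit of degree $n$ is $\int H_n(x,z)f(z)\,d\mu(z)$. We replace it by
\begin{equation}\label{eq:V}
Vf(x)=\frac1{H_m(x)}\int H_m(x,z)\,H_{n+m}(x,z)\,f(z)\,d\mu(z).
\end{equation}
On a circle with sufficiently many equispaced points, $V$ is the de la Vall\'ee Poussin mean: it keeps the Fourier coefficients up to degree $n$ and tapers the next $2m$ linearly. In general $V$ reproduces $\cP_n$, and its Lebesgue function is at most $\sqrt{H_{n+m}(x)/H_m(x)}$. This is the estimate used in \cite{BV,DP}.

The difficulty is to bound the ratio. Consider area measure on the cusp $\{0\le x_1\le1,\ |x_2|\le e^{-1/x_1}\}$. The polynomial $(1-x_1)^n$ equals $1$ at the tip, and its squared norm is at most $2\int_0^1e^{-2nt-1/t}dt\le2e^{-2\sqrt{2n}}$. So $H_n(0)$ grows faster than any power of $n$, and $H_{2n}(0)/H_n(0)$ is unbounded.

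The remedy is to add mass wherever the ratio is too large. Doing so lowers the ratio at that point, but it may raise it elsewhere. We will show that the process nevertheless stops, on every compact set.

\section{Algorithm}

We first compare Gram determinants of different degrees. We then use the comparison to construct the measure, and finally state the algorithm.

\subsection{Dimensions and Gram determinants}

Order the monomials $x^\alpha$, $\alpha\in\N^d$, by total degree $|\alpha|$ and then lexicographically. Multiplication by a coordinate preserves this order. Let $\cA$ be the set of $\alpha$ for which $x^\alpha$, as a function on $K$, is not a linear combination of earlier monomials. If $x^\alpha$ is such a combination, then so is $x_ix^\alpha$. Hence $\cA$ is a \emph{lower set}: together with $\alpha$ it contains every $\beta\in\N^d$ with $\beta\le\alpha$ componentwise.

For $\cB\subset\N^d$ write $\cB_k=\{\alpha\in\cB:|\alpha|\le k\}$. The monomials indexed by $\cA_k$ form a basis of $\cP_k$, so $D_k=|\cA_k|$. For $0\le m\le\ell$ define
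\[
\kappa(m,\ell)=\max\bigl\{|\cB_\ell|/|\cB_m|:\ \cB\subset\cA\text{ is a nonempty lower set}\bigr\}.
\]
The first part of the next lemma is a classical property of Hilbert functions, going back to Macaulay \cite{Macaulay}.

\begin{lemma}\label{lem:dim}
For $0\le m\le\ell$,
\begin{equation}\label{eq:dim}
\frac{D_\ell}{D_m}\le\kappa(m,\ell)\le\binom{\ell+d}{d}\Big/\binom{m+d}{d}\le\Bigl(\frac{\ell+1}{m+1}\Bigr)^d .
\end{equation}
Moreover, for fixed $K$ we have $\kappa(m,\ell)D_m/D_\ell\to1$ as $m\to\infty$, uniformly in $\ell\ge m$.
\end{lemma}

\begin{proof}
The first inequality follows by taking $\cB=\cA$. Let $\cB$ be a lower set. Lowering a positive coordinate of an element of $\cB_{k+1}$ by one gives an element of $\cB_k$. Therefore
\begin{align*}
(k+1)|\cB_{k+1}|&=\sum_{\beta\in\cB_{k+1}}(k+1-|\beta|)+\sum_{i=1}^d\sum_{\beta\in\cB_{k+1}}\beta_i\\
&\le\sum_{\alpha\in\cB_k}(k+1-|\alpha|)+\sum_{i=1}^d\sum_{\alpha\in\cB_k}(\alpha_i+1)=(k+1+d)|\cB_k|.
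\end{align*}
Multiplying over $m\le k<\ell$ and using $1+\frac d{k+1}\le(\frac{k+2}{k+1})^d$ proves \eqref{eq:dim}.

By Dickson's lemma, $\N^d\setminus\cA$ has finitely many minimal elements. If the integer $a$ bounds their coordinates, then membership of $\alpha$ in $\cA$ depends only on the numbers $\min(\alpha_i,a)$. So $\cA$ is a disjoint union of finitely many cones $\beta+\N^F$ with $F\subset\{1,\dots,d\}$. Let $d'$ be the largest $|F|$ and $b$ the largest $|\beta|$ that occur. Then $D_k/k^{d'}$ has a positive limit. A lower set meets each cone in a translate of a lower set of $\N^F$, possibly empty. Applying the first part to each cone gives $\kappa(m,\ell)\le(\frac{\ell+1}{m-b+1})^{d'}$ for $m\ge b$, and the last claim follows.
\end{proof}

Let $G_k(\mu)$ be the Gram matrix in $L_2(\mu)$ of the monomials indexed by $\cA_k$. The logarithms of the Gram determinants obey the same inequality as the dimensions.

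\begin{lemma}\label{lem:det}
If all eigenvalues of $G_\ell(\mu)$ are at least $1$ and $m\le\ell$, then
\[
0\le\log\det G_\ell(\mu)\le\kappa(m,\ell)\log\det G_m(\mu).
\]
\end{lemma}

\begin{proof}
For $\alpha\in\cA_\ell$ let $\gamma_\alpha=\min_q\|x^\alpha-q\|_\mu^2$, where $q$ ranges over the span of the earlier monomials. On $K$ this is also the span of the earlier monomials indexed by $\cA$. Hence $\gamma_\alpha\ge1$, and Gram--Schmidt orthogonalization gives $\det G_k=\prod_{\alpha\in\cA_k}\gamma_\alpha$ for $k\le\ell$.

Suppose $x^\beta=x_ix^\alpha$ with $\beta\in\cA_\ell$. If $q$ is optimal for $\alpha$, then $x_iq$ is admissible for $\beta$. Since $|x_i|\le1$ on $K$, we get $\gamma_\beta\le\gamma_\alpha$. Thus $\cB(t)=\{\alpha\in\cA_\ell:\log\gamma_\alpha>t\}$ is a lower set for every $t\ge0$, and
\[
\log\det G_\ell=\int_0^\infty|\cB(t)_\ell|\,dt\le\kappa(m,\ell)\int_0^\infty|\cB(t)_m|\,dt=\kappa(m,\ell)\log\det G_m.\qedhere
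\]
\end{proof}

The $\gamma_\alpha$ are $L_2$ versions of the quantities used by Zaharjuta \cite{Zah} to study the transfinite diameter.

\subsection{Choosing the measure}

\begin{theorem}\label{thm:measure}
Let $0\le m\le\ell$, $0<\delta\le1$ and $\kappa\ge\kappa(m,\ell)$. Start from any measure $\mu_0$ that is nondegenerate in degree $\ell$. As long as some $x\in K$ violates
\begin{equation}\label{eq:ratio}
H_\ell(x)\le(1+\delta)\,\kappa\,H_m(x),
\end{equation}
add the mass $\delta/H_\ell(x)$ at one such $x$. This process stops after at most
\[
8\delta^{-2}\kappa D_m\log\operatorname{cond}G_\ell(\mu_0)
\]
steps. Consequently there is a measure on at most $D_{2\ell}$ points, nondegenerate in degree $\ell$, that satisfies \eqref{eq:ratio} for all $x\in K$.
\end{theorem}

\begin{proof}
The process commutes with multiplication of the measure by a constant, so we may assume that the smallest eigenvalue of $G_\ell(\mu_0)$ is $1$. Let
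\[
\Psi(\mu)=\log\det G_\ell(\mu)-\kappa\log\det G_m(\mu).
\]
Initially $\Psi\ge-\kappa D_m\log\operatorname{cond}G_\ell(\mu_0)$. The measure only increases, so Lemma~\ref{lem:det} shows that $\Psi\le0$ throughout.

Adding the mass $t$ at $x$ multiplies $\det G_k$ by $1+tH_k(x)$. One step therefore increases $\Psi$ by
\[
\log(1+\delta)-\kappa\log\Bigl(1+\delta\frac{H_m(x)}{H_\ell(x)}\Bigr)\ge\log(1+\delta)-\frac\delta{1+\delta}\ge\frac12\Bigl(\frac{\delta}{1+\delta}\Bigr)^2\ge\frac{\delta^2}8 .
\]
This bounds the number of steps. By Carath\'eodory's theorem for cones, the final measure can be replaced by one on at most $D_{2\ell}$ of its points with the same integrals on $\cP_{2\ell}$. This leaves $H_m$ and $H_\ell$ unchanged.
\end{proof}

For $m=0$ we have $\kappa(0,\ell)=D_\ell$ and $H_0=1/\mu(K)$. Then \eqref{eq:ratio} is an approximate form of the Kiefer--Wolfowitz theorem \cite{KW}, and the process is a variant of Wynn's algorithm \cite{Wynn}. For $\kappa=1$, the function $\Psi$ would be the $D_s$-criterion of optimal design. We take $\kappa$ larger and do not use concavity. All we need is that $\Psi$ is bounded above.

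\subsection{The approximation algorithm}

Algorithm~\ref{alg:main} applies \eqref{eq:V} to averages of repeated evaluations.

\begin{algorithm}[ht]
\caption{Approximation of a noisy function on a compact set $K$.}\label{alg:main}
\begin{algorithmic}[1]
\Require Integers $n,m\ge0$, numbers $0<\delta\le1$ and $\kappa\ge\kappa(m,n+m)$, and a budget $N>D_{2(n+m)}$. The \emph{default} choice is $m=n$, $\delta=1$, $\kappa=2^d$.
\Ensure A rational function $\hat f$ with no poles on $K$, and a polynomial $p_n\in\cP_n$.
\State Find the measure of Theorem~\ref{thm:measure} with $\ell=n+m$. Let it have masses $\mu_j>0$ at points $z_j$, $1\le j\le J$, where $J\le D_{2\ell}$. Put $\nu_j=\mu_jH_m(z_j)/D_m$.
\State Evaluate $f$ at $z_j$ a total of $N_j=\lceil(N-J)\nu_j\rceil$ times, and let $\bar y_j$ be the average.
\State Set $\hat f(x)=\sum_jw_j(x)\bar y_j$, where $w_j(x)=\mu_jH_m(x,z_j)H_\ell(x,z_j)/H_m(x)$.
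\State Let $p_n\in\cP_n$ minimize $\max_j|p_n(z_j)-\hat f(z_j)|$.
\end{algorithmic}
\end{algorithm}

Since $\int H_m\,d\mu=D_m$, the $\nu_j$ sum to $1$ and the budget is respected. By \eqref{eq:dim}, the default choice is allowed and has $J\le4^dD_n$. Step 1 does not depend on $f$, $\sigma$ or $N$. Each of its iterations needs a search over $K$ for a violation of \eqref{eq:ratio}, which is a scan when $K$ is a finite point cloud. After Step 1, the values $\hat f(z_j)$ cost $O(N+J^3)$ operations, and Step 4 is a linear program.

\section{Variance analysis}

Put $\Lambda=\sqrt{(1+\delta)\kappa}$, so that $\Lambda=2^{(d+1)/2}$ by default. The single inequality \eqref{eq:ratio} controls both the bias and the variance.

\begin{theorem}\label{thm:weights}
For every $x\in K$ and $p\in\cP_n$,
\begin{equation}\label{eq:weights}
\sum_jw_j(x)p(z_j)=p(x),\qquad\sum_j|w_j(x)|\le\Lambda,\qquad\sum_j\frac{w_j(x)^2}{\nu_j}\le\Lambda^2D_m .
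\end{equation}
Consequently,
\begin{equation}\label{eq:biasvar}
|\E\hat f(x)-f(x)|\le(1+\Lambda)E_n(f),\qquad\operatorname{Var}\hat f(x)\le s^2:=\frac{\sigma^2\Lambda^2D_m}{N-J}.
\end{equation}
\end{theorem}

\begin{proof}
The function $z\mapsto H_m(x,z)p(z)$ belongs to $\cP_\ell$, so its inner product with $H_\ell(x,\cdot)$ is $H_m(x)p(x)$. This is the first claim. Since $\|H_k(x,\cdot)\|_\mu^2=H_k(x)$, the Cauchy--Schwarz inequality and \eqref{eq:ratio} give
\[
\sum_j|w_j(x)|\le\frac{\sqrt{H_m(x)H_\ell(x)}}{H_m(x)}\le\Lambda .
\]
Next, $H_m(x,z)^2\le H_m(x)H_m(z)$, so
\[
\sum_j\frac{w_j(x)^2}{\nu_j}=D_m\sum_j\mu_j\,\frac{H_m(x,z_j)^2}{H_m(x)H_m(z_j)}\,\frac{H_\ell(x,z_j)^2}{H_m(x)}\le D_m\frac{H_\ell(x)}{H_m(x)}\le\Lambda^2D_m .
\]
For the bias, subtract a best approximation from $f$ and use the first two claims. The variance is $\sigma^2\sum_jw_j(x)^2/N_j$, and $N_j\ge(N-J)\nu_j$.
\end{proof}

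The least-squares variances at any $N$ sample points that determine $\cP_n$ sum to $\sigma^2D_n$. By the Gauss--Markov theorem, every linear method that is exact on $\cP_n$ therefore has variance at least $\sigma^2D_n/N$ somewhere. Now take $m=\lceil\theta n\rceil$, $\delta=\theta$ and $\kappa=\kappa(m,n+m)$. Lemma~\ref{lem:dim} gives $\Lambda^2D_m\le((1+\theta)^{d+1}+o(1))D_n$, while $\Lambda$ stays bounded as $n\to\infty$. So for $N\gg D_n$, a bounded Lebesgue constant costs an arbitrarily small fraction of the optimal variance.

Without noise, we obtain optimal meshes.

\begin{corollary}\label{cor:mesh}
For every compact $K\subset\R^d$ and every $n$ there is a set $X\subset K$ of at most $4^dD_n$ points such that
\[
\|p\|_\infty\le2^{(d+1)/2}\max_X|p|\qquad\text{for all }p\in\cP_n .
\]
For complex polynomials on a compact $K\subset\mathbb C^d$ the same holds with $2^{d+3}D_n$ points and the constant $3\cdot2^{(d+1)/2}$, where $D_n$ is the complex dimension.
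\end{corollary}

\begin{proof}
The real case is \eqref{eq:weights} with the default parameters. In the complex case, scale $K$ into the unit polydisc. Lemmas~\ref{lem:dim} and~\ref{lem:det} and the process of Theorem~\ref{thm:measure} carry over with Hermitian Gram matrices and kernels. They give a measure $\mu$ with $H_{2n}\le2^{d+1}H_n$ on $K$.

In place of Carath\'eodory's theorem we use \cite{BSS}: for any real function space of dimension $D$, there is a measure $\mu'$ on at most $4D$ points of the support of $\mu$ with $\|g\|_\mu^2\le\|g\|_{\mu'}^2\le9\|g\|_\mu^2$ on that space. Applied to the real and imaginary parts of $\cP_{2n}$, this leaves at most $8D_{2n}\le2^{d+3}D_n$ points. The new kernels satisfy $H'_{2n}\le9\cdot2^{d+1}H'_n$. Now apply Cauchy--Schwarz to $H'_n(x)p(x)=\int H'_{2n}(x,z)H'_n(z,x)p(z)\,d\mu'(z)$.
\end{proof}

\section{Uniform concentration}

A random variable $Y$ is (centered) \emph{subgaussian with parameter $s$} if $\E e^{tY}\le e^{s^2t^2/2}$ for all real $t$. In this section it is enough that the $\epsilon_i$ be independent and subgaussian with parameter $\sigma$.

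To pass from one point to all of $K$ without losing a constant, we take powers and use Fekete points, as in \cite{BBCL}.

\begin{lemma}\label{lem:sup}
Let $\omega>0$ be continuous on $K$. Let $g$ be a random element of $\omega\cP_k$ such that every $g(x)$ is subgaussian with parameter $s$. Put $r=\lceil\log^2(2D_k)\rceil$ and $M=r^dD_k$. Then for $t>0$,
\[
\Prob\bigl[\|g\|_\infty>M^{1/r}st\bigr]\le2Me^{-t^2/2},\qquad\E\|g\|_\infty\le M^{1/r}s\sqrt{2\log(2M)} .
\]
The numbers $M^{1/r}$ and $\log(2M)/\log(2D_k)$ are at most $C$, and tend to $1$ as $D_k\to\infty$.
\end{lemma}

\begin{proof}
The function $g^r$ lies in $\omega^r\cP_{rk}$, whose dimension is $D_{rk}\le M$ by \eqref{eq:dim}. Choose a set $Y$ of $D_{rk}$ points of $K$ that maximizes the absolute value of the interpolation determinant of this space. By Cramer's rule the Lagrange functions are bounded by $1$, so $\|g\|_\infty^r\le M\max_Y|g|^r$. The two inequalities are now the standard bounds for the maximum of at most $2M$ subgaussian variables \cite[Ch.~2]{Wainwright}. The last sentence follows from $\log M=\log D_k+d\log r$.
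\end{proof}

\begin{theorem}\label{thm:upper}
Let $s$ be as in \eqref{eq:biasvar}, and let $r$ and $M$ be as in Lemma~\ref{lem:sup} with $k=n+2m$. Then for $t>0$,
\begin{gather*}
\Prob\bigl[\|\hat f-f\|_\infty>(1+\Lambda)E_n(f)+M^{1/r}st\bigr]\le2Me^{-t^2/2},\\
\E\|\hat f-f\|_\infty\le(1+\Lambda)E_n(f)+M^{1/r}s\sqrt{2\log(2M)} .
\end{gather*}
\end{theorem}

\begin{proof}
The function $g=\hat f-\E\hat f$ lies in $H_m^{-1}\cP_{n+2m}$. Each $g(x)$ is a linear combination of the $\epsilon_i$, and is subgaussian with parameter $\sigma(\sum_jw_j(x)^2/N_j)^{1/2}\le s$. Combine Lemma~\ref{lem:sup} with the bias bound in \eqref{eq:biasvar}.
\end{proof}

\begin{corollary}\label{cor:poly}
Use the default parameters, and let $N\ge2\cdot4^dD_n$ and $u\ge0$. With probability at least $1-e^{-u}$,
\[
\|p_n-f\|_\infty\le C\Bigl(E_n(f)+\sigma\sqrt{\frac{D_n(\log(2D_n)+u)}N}\Bigr).
\]
Moreover $\E\|p_n-f\|_\infty\le C(E_n(f)+\eta_n)$.
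\end{corollary}

\begin{proof}
Let $p^*\in\cP_n$ be a best approximation to $f$. By \eqref{eq:weights} and the definition of $p_n$,
\[
\|p_n-p^*\|_\infty\le\Lambda\max_j|(p_n-p^*)(z_j)|\le2\Lambda\max_j|(\hat f-p^*)(z_j)|\le2\Lambda\bigl(\|\hat f-f\|_\infty+E_n(f)\bigr).
\]
Apply Theorem~\ref{thm:upper} with $t^2=2(\log(2M)+u)$, noting that $N-J\ge N/2$ and $D_{3n}\le3^dD_n$.
\end{proof}

On $[-1,1]$, this improves on the bound that \cite{MN} proves for Chebyshev truncation by a factor $\sqrt n\log n$ in the bias and $\log n$ in the noise term. The next section shows that the remaining logarithm is necessary.

\section{Minimax optimality}

From now on $K$ is infinite and the noise is Gaussian. A \emph{sequential algorithm} makes at most $N$ evaluations \eqref{eq:model} and returns some $\tilde f\in C(K)$. It may use randomization, and may choose each $\xi_i$ after seeing the earlier data. For $\cF\subset C(K)$, the minimax error is
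\[
\risk(\cF)=\inf\,\sup_{f\in\cF}\E\|\tilde f-f\|_\infty ,
\]
where the infimum is over all sequential algorithms.

\subsection{A lower bound for polynomials}

Let $\mu$ be nondegenerate in degree $n$. Put $g_\mu=\sum_iZ_iu_i$, where the $u_i$ form an orthonormal basis of $\cP_n$ and $Z,Z_1,Z_2,\dots$ are independent standard Gaussians. The law of $g_\mu$ does not depend on the basis. The next proof follows the Dvoretzky--Rogers construction \cite{DR}.

\begin{lemma}\label{lem:small}
Let $D=D_n$ and $T=\mu(K)$. For every $h\in C(K)$ and $b>0$,
\[
\Prob\bigl[\|g_\mu-h\|_\infty\le b\sqrt{D/T}\bigr]\le\pi_D(b):=\prod_{k=1}^D\Prob\bigl[|Z|\le b\sqrt{D/k}\bigr].
\]
For fixed $0<\theta<1$ we have $\pi_D\bigl((1-\theta)\sqrt{2\log(2D)}\bigr)\to0$ as $D\to\infty$. There is an absolute constant $c_0>0$ with $\pi_D\bigl(c_0\sqrt{\log(2D)}\bigr)\le\frac12$ for all $D\ge1$.
\end{lemma}

\begin{proof}
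Let $V_D=\cP_n$, and suppose that a subspace $V_k$ of dimension $k\ge1$ has been defined. The diagonal of its reproducing kernel has integral $k$, so it is at least $k/T$ at some point $x^{(k)}$. Let $V_{k-1}$ consist of the elements of $V_k$ that vanish there, and let $u_k\in V_k$ be a unit vector orthogonal to $V_{k-1}$. Then $|u_k(x^{(k)})|\ge\sqrt{k/T}$, and in this basis
\[
g_\mu(x^{(k)})=Z_ku_k(x^{(k)})+\sum_{i>k}Z_iu_i(x^{(k)}).
\]
Among intervals of a given length, the centered one has the largest Gaussian measure. So, given $Z_{k+1},\dots,Z_D$, the probability that $|(g_\mu-h)(x^{(k)})|\le b\sqrt{D/T}$ is at most the $k$th factor of $\pi_D(b)$. This proves the inequality.

Let $b=(1-\theta)\sqrt{2\log(2D)}$. At least $\theta D$ factors have $k\ge(1-\theta)D$, and each of these is at most
\[
\Prob\bigl[|Z|\le\sqrt{2(1-\theta)\log(2D)}\bigr]=1-D^{-(1-\theta)+o(1)}.
\]
Hence $\pi_D(b)\le\exp(-D^{\theta+o(1)})\to0$. This also gives the last claim for all but finitely many $D$. For the others, decrease $c_0$ and use $\pi_D(b)\le\Prob[|Z|\le b]$.
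\end{proof}

Write $\cP_n(R)=\{p\in\cP_n:\|p\|_\infty\le R\}$. We use a Gaussian prior, under which sequential sampling is easy to handle; see \cite{KWW}.

\begin{theorem}\label{thm:lower}
For all $n$, $N$ and $R>0$,
\[
\risk(\cP_n(R))\ge c\min(R,\eta_n).
\]
If $D_n\to\infty$ and $R/\eta_n\to\infty$, then $\risk(\cP_n(R))\ge(1-o(1))\eta_n$.
\end{theorem}

\begin{proof}
Let $D=D_n$ and $T_0>0$. Theorem~\ref{thm:measure} with $m=0$, $\ell=n$, $\delta=1$ and $\kappa=D$ gives, after scaling, a measure $\mu$ of mass $T_0$ with $H_n\le2D/T_0$ on $K$. Draw $f=\sigma g_\mu$. By Lemma~\ref{lem:sup} and Markov's inequality,
\[
\Prob[\|f\|_\infty>R]\le\beta:=\frac{C\sigma}R\sqrt{\frac{D\log(2D)}{T_0}} .
\]
We may assume that the algorithm makes exactly $N$ evaluations. It chooses its points from the past data and its own randomness. So, given all of these, the density of $f\in\cP_n$ is proportional to
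\[
\exp\Bigl(-\frac1{2\sigma^2}\Bigl(\|f\|_\mu^2+\sum_{i=1}^N(y_i-f(\xi_i))^2\Bigr)\Bigr).
\]
This is the law of a translate of $\sigma g_{\mu'}$, where $\mu'$ is $\mu$ plus a unit mass at each $\xi_i$. The mass of $\mu'$ is $T_0+N$ whatever the algorithm does. By Lemma~\ref{lem:small}, the error exceeds $\sigma b\sqrt{D/(T_0+N)}$ with probability at least $1-\pi_D(b)$. Discarding the event $\|f\|_\infty>R$, we obtain
\[
\risk(\cP_n(R))\ge\sigma b\sqrt{\frac D{T_0+N}}\,\bigl(1-\pi_D(b)-\beta\bigr).
\]
For the first claim, take $b=c_0\sqrt{\log(2D)}$ and choose $T_0$ so that $\beta=\frac14$. For the second, take $b=(1-\theta)\sqrt{2\log(2D)}$ and $T_0=\theta N$. Then $\pi_D(b)$ and $\beta$ tend to zero, and we let $\theta\to0$.
\end{proof}

\subsection{Classes of functions}

Let $a_0\ge a_1\ge\cdots$ be positive numbers tending to zero, and let
\[
\cF_a=\{f\in C(K):E_n(f)\le a_n\text{ for all }n\}.
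\]
We say that $(a_n)$ \emph{decays rapidly} if $a_{\lceil(1+\theta)n\rceil}/a_n\to0$ for every $\theta>0$. Geometric and root-exponential sequences have this property.

\begin{theorem}\label{thm:minimax}
Fix an infinite compact set $K\subset\R^d$, a noise level $\sigma>0$ and a sequence $(a_n)$ as above. Put $r_N=\min_n(a_n+\eta_n)$. For all sufficiently large $N$,
\[
c\,r_N\le\risk(\cF_a)\le C\,r_N .
\]
If $(a_n)$ decays rapidly, then $\risk(\cF_a)/r_N\to1$ as $N\to\infty$. With suitable parameters, the output $p_n$ of Algorithm~\ref{alg:main} attains the rate and the output $\hat f$ attains the exact constant.
\end{theorem}

\begin{proof}
If $k\le k'$ and $q=D_{k'}/D_k$, then $\log(2D_{k'})/\log(2D_k)\le1+\log_2q\le q^3$. So \eqref{eq:dim} gives
\begin{equation}\label{eq:reg}
1\le\eta_{k'}/\eta_k\le\Bigl(\frac{k'+1}{k+1}\Bigr)^{2d}.
\end{equation}
Let $n_*$ be the least $n$ with $a_n\le\eta_n$. Then $n_*\to\infty$ as $N\to\infty$. Also $\eta_{n_*-1}<a_{n_*-1}\to0$, which implies $D_{n_*}=o(N)$. Considering $n<n_*$ and $n\ge n_*$ separately, we find
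\begin{equation}\label{eq:bracket}
\eta_{n_*-1}\le r_N\le2\eta_{n_*}.
\end{equation}
Corollary~\ref{cor:poly} with $n=n_*$ gives $\risk(\cF_a)\le C\eta_{n_*}$. Since $\cP_n(a_n)\subset\cF_a$ for every $n$, Theorem~\ref{thm:lower} with $n=n_*-1$ gives $\risk(\cF_a)\ge c\eta_{n_*-1}$. With \eqref{eq:reg} and \eqref{eq:bracket}, this proves the first claim.

Now assume rapid decay and fix $0<\theta<1$. Run Algorithm~\ref{alg:main} with
\[
n=\lceil(1+\theta)n_*\rceil,\qquad m=\lceil\theta n_*\rceil,\qquad\delta=\theta,\qquad\kappa=\kappa(m,n+m).
\]
Then $\Lambda$ is bounded, $J=o(N)$, and $a_n=o(a_{n_*})=o(\eta_{n_*})$. By Lemma~\ref{lem:dim}, $\Lambda^2D_m=(1+\theta+o(1))D_{n+m}$. Theorem~\ref{thm:upper} and \eqref{eq:reg} give
\[
\sup_{f\in\cF_a}\E\|\hat f-f\|_\infty\le\bigl(\sqrt{1+\theta}+o(1)\bigr)\eta_{n+2m}\le\bigl(\sqrt{1+\theta}\,(1+3\theta)^{2d}+o(1)\bigr)\eta_{n_*}.
\]
The same $n$ shows that $r_N\le((1+\theta)^{2d}+o(1))\eta_{n_*}$.

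For the lower bound take $n=\lfloor(1-\theta)n_*\rfloor$. Then $a_n/\eta_n\ge a_n/a_{n_*-1}\to\infty$, so Theorem~\ref{thm:lower} gives
\[
\risk(\cF_a)\ge(1-o(1))\eta_n\ge\bigl((1-\theta)^{2d}-o(1)\bigr)\eta_{n_*}.
\]
Letting $\theta\to0$ slowly, and using \eqref{eq:bracket}, we see that $\risk(\cF_a)$ and $r_N$ are both asymptotic to $\eta_{n_*}$.
\end{proof}

For example, suppose that no nonzero polynomial vanishes on $K$, so that $D_n=\binom{n+d}{d}$. If $a_n=(n+1)^{-\gamma}$ with $\gamma>0$, the minimax rate is $(\log N/N)^{\gamma/(2\gamma+d)}$, as for H\"older classes on a cube \cite{Stone}. If $a_n=\varrho^{-n}$ with $\varrho>1$, as is typical of analytic functions, then
\[
\risk(\cF_a)\sim\sigma\sqrt{\frac2{(d-1)!}\Bigl(\frac{\log N}{2\log\varrho}\Bigr)^d\,\frac{\log\log N}N}.
\]
This formula holds equally for an interval and a Cantor set, or for a square and a cusp.

\section{Degree selection}

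So far the degree has been chosen with knowledge of the class. In \cite{MN} it is chosen from the data after sampling, which is natural because Chebyshev points suit all degrees at once. Our points depend on the degree. We now determine what this costs, and show that the cost cannot be avoided in general.

Assume that $\sigma$ is known, and let
\[
r_N(f)=\min\{E_n(f)+\eta_n:\ D_n\le N/\log^2N\}.
\]
We say that an algorithm has \emph{price} $A$ if, for every $f\in C(K)$,
\[
\Prob\bigl[\|\tilde f-f\|_\infty\le A\,r_N(f)\bigr]\ge0.9 .
\]
It has \emph{fixed points} if $\xi_1,\dots,\xi_N$ are deterministic. In this section $N$ exceeds a constant depending only on $d$.

\subsection{Upper bounds}

The sequential algorithm uses a version of median elimination \cite{EMM}. It finds a nearly largest one of $M$ numbers without the factor $\log M$ that is needed to estimate them all.

\begin{lemma}\label{lem:halving}
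Suppose that numbers $b_1,\dots,b_M$ can be observed repeatedly with independent $\mathcal N(0,\sigma^2)$ noise, and let $S\ge1$ be an integer. With at most $12MS$ observations one can select an index $I$ such that $\E[\max_ib_i-b_I]\le42\sigma/\sqrt S$.
\end{lemma}

\begin{proof}
In round $k=0,1,\dots$, observe each surviving number $S_k=\lceil(3/2)^kS\rceil$ times. Keep the half, rounded up, with the largest averages in that round. Stop when one index is left. Round $k$ starts with at most $2M/2^k$ survivors, so there are at most $8MS+4M$ observations in all.

Suppose that the largest surviving number drops by more than $2t$ in round $k$. Then either its own average has error below $-t$, or all the retained averages have error above $t$. The retained averages are at least half of the total. By Markov's inequality, the probability of such a drop is at most $3\exp(-S_kt^2/(2\sigma^2))$. So the expected drop is at most $3\sqrt{2\pi}\,\sigma/\sqrt{S_k}$, and we sum over $k$.
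\end{proof}

\begin{theorem}\label{thm:adapt}
On every infinite compact set $K\subset\R^d$, with $\sigma$ known, there is an algorithm with fixed points and price $C\sqrt{\log N}$. There is also a sequential algorithm with price $C\sqrt{\log\log N}$. Both return polynomials.
\end{theorem}

\begin{proof}
Let $L=\lceil\log_2(N/\log^2N)\rceil$. For $1\le j\le L$, let $n_j$ be the largest $n$ with $D_n\le2^j$, and put
\[
e_j=E_{n_j}(f),\qquad\zeta_j=\sigma\sqrt{2^jj/N}.
\]
Taking $j=\max(1,\lceil\log_2D_n\rceil)$ for the best $n$ shows that $\min_j(e_j+\zeta_j)\le Cr_N(f)$.

\emph{Fixed points.} For a nonempty set $W\subset\{1,\dots,L\}$ we define a procedure $\mathrm{Fit}(W)$. For each $j\in W$ it runs the default algorithm with degree $n_j$ and budget $\lfloor N/(3|W|)\rfloor$, which exceeds $2\cdot4^d2^L$. Call the resulting polynomial $g_j$. By Corollary~\ref{cor:poly} with $u=j+4$, with probability at least $0.98$ we have
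\[
\|g_j-f\|_\infty\le b_j+v_j\quad\text{for all }j\in W,\qquad b_j=Ce_j,\quad v_j=C\sqrt{|W|}\,\zeta_j .
\]
The $b_j$ are nonincreasing, and the $v_j$ are increasing and known. Following Goldenshluger and Lepski \cite{GL}, the procedure returns an index $i\in W$ that minimizes
\[
Q(i)=v_i+\max_{k\in W,\ k\ge i}\bigl(\|g_i-g_k\|_\infty-2v_k\bigr)_+ ,
\]
together with $g_i$. On the above event, $v_i\le Q(i)\le Q(j)\le v_j+2b_j$ for every $j\in W$. If $i\le j$, then $\|g_i-f\|_\infty\le Q(i)+2v_j+\|g_j-f\|_\infty\le3b_j+4v_j$. If $i>j$, then $\|g_i-f\|_\infty\le b_j+v_i\le3b_j+v_j$. Hence
\begin{equation}\label{eq:fit}
\|g_i-f\|_\infty+\sqrt{|W|}\,\zeta_i\le C\min_{j\in W}\bigl(e_j+\sqrt{|W|}\,\zeta_j\bigr).
\end{equation}
The choice $W=\{1,\dots,L\}$ proves the first claim.

\emph{Sequential sampling.} We use two thirds of the budget to find a suitable set $W$ of size $O(\log L)$. Put
\[
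\lambda=\sum_{j=1}^L\frac1j,\qquad c_1=\frac{4^{-d}}{75},\qquad S_j=\Bigl\lfloor\frac{c_1N}{2^jj\lambda}\Bigr\rfloor,\qquad\tau_j=\sqrt{2\lambda/c_1}\;\zeta_j .
\]
For large $N$ we have $S_j\ge1$, and so $\sigma/\sqrt{S_j}\le\tau_j$. Let $\rho=\min_j(e_j+\tau_j)$. Since $\rho\le C\sqrt{\log\log N}\,r_N(f)$, it suffices to achieve the error $C\rho$. For the analysis, let $j_*$ be the largest $j\le L$ with $\tau_j\le\rho$. It is at least as large as the index that attains $\rho$, so $e_{j_*}\le\rho$.

\emph{Stage 1.} Run $\mathrm{Fit}(\{1,\dots,L\})$, obtaining an index $i_0$ and a polynomial $f_0\in\cP_{n_{i_0}}$. By \eqref{eq:fit} and $\lambda\le L$, there is $C_1\ge1$ depending only on $d$ such that, with probability at least $0.98$,
\begin{equation}\label{eq:pilot}
\max(\|f-f_0\|_\infty,\tau_{i_0})\le C_1\sqrt L\,\rho .
\end{equation}

\emph{Stage 2.} For each $j$, let $X_j$ be the mesh of Corollary~\ref{cor:mesh} for degree $n_j$, so that $|X_j|\le4^d2^j$. Apply Lemma~\ref{lem:halving} with $S=S_j$ to the $2|X_j|$ numbers $\pm(f-f_0)(x)$, $x\in X_j$. Let $t_j$ be the selected number, and let $\hat t_j$ be the average of $2^jS_j$ further observations of it. This stage uses at most $\sum_j25\cdot4^d2^jS_j\le N/3$ evaluations.

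By Chebyshev's inequality, $\Prob[|\hat t_j-t_j|>10\tau_j]\le2^{-j}/100$. We apply this for all $j$, and Markov's inequality for the single index $j_*$. With probability at least $0.98$,
\begin{equation}\label{eq:search}
|\hat t_j-t_j|\le10\tau_j\quad\text{for all }j,\qquad\max_{X_{j_*}}|f-f_0|\le t_{j_*}+4200\,\tau_{j_*}.
\end{equation}
Let $j_0$ be the largest element of $\{i_0\}\cup\{j:\hat t_j>11\tau_j\}$.

\emph{Stage 3.} Let $w=1+\lceil\log_2(C_1^2L)\rceil$ and $W=\{j\ge1:j_0-w\le j\le j_0\}$. Return the polynomial $\tilde f$ produced by $\mathrm{Fit}(W)$ from new evaluations. Since $|W|\le C\lambda$, with probability at least $0.98$ we have
\begin{equation}\label{eq:final}
\|\tilde f-f\|_\infty\le C\min_{j\in W}(e_j+\tau_j).
\end{equation}

With probability above $0.9$, all of \eqref{eq:pilot}--\eqref{eq:final} hold. Assume that they do. If $\hat t_j>11\tau_j$, then $\tau_j<t_j\le\|f-f_0\|_\infty$. So \eqref{eq:pilot} gives $\tau_{j_0}\le C_1\sqrt L\,\rho$. If $j_0>j_*$, then also $\tau_{j_0}\ge2^{(j_0-j_*-1)/2}\tau_{j_*+1}>2^{(j_0-j_*-1)/2}\rho$. Hence $j_0\le j_*+w$ in every case.

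If $j_0\ge j_*$, it follows that $j_*\in W$, and the right side of \eqref{eq:final} is at most $C\rho$.

If $j_0<j_*$, then $\hat t_{j_*}\le11\tau_{j_*}$, and \eqref{eq:search} gives $\max_{X_{j_*}}|f-f_0|\le C\rho$. Let $p^*$ be a best approximation to $f$ of degree $n_{j_*}$. Since $f_0\in\cP_{n_{j_0}}\subset\cP_{n_{j_*}}$, Corollary~\ref{cor:mesh} applies to $p^*-f_0$ and yields $\|f-f_0\|_\infty\le C\rho$. Thus $e_{j_0}\le C\rho$. As $\tau_{j_0}\le\rho$ and $j_0\in W$, the right side of \eqref{eq:final} is again at most $C\rho$.
\end{proof}

\subsection{Lower bounds}

Both prices are attained on a single subset of the real line. On this set the problem contains that of detecting a spike, where sequential sampling is known to save a logarithm \cite{HCN}.

\begin{theorem}\label{thm:price}
Let $K=\{0\}\cup\{2^{-k}:k\ge1\}$. For all large $N$, every sequential algorithm has price at least $c\sqrt{\log\log N}$, and every algorithm with fixed points has price at least $c\sqrt{\log N}$.
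\end{theorem}

\begin{proof}
Here $D_k=k+1$. For $k\ge1$ consider the polynomial
\[
q_k(x)=2^kx\prod_{i=1}^{k-1}\frac{1-2^ix}{1-2^{i-k}}\in\cP_k .
\]
It equals $1$ at $2^{-k}$, and it vanishes at $0$ and at $2^{-i}$ for $i<k$. For $i\ge k$ we have $0\le q_k(2^{-i})\le4\cdot2^{k-i}$, because $\prod_{j\ge1}(1-2^{-j})>\frac14$. So, whatever the sample points, the numbers $\Gamma_{kk'}=\sum_iq_k(\xi_i)q_{k'}(\xi_i)$ satisfy
\begin{equation}\label{eq:Gamma}
\sum_k\Gamma_{kk}\le22N,\qquad|\Gamma_{kk'}|\le16N\,2^{-|k-k'|}.
\end{equation}
Suppose that an algorithm has price $A$. Write $\Prob_f$ for the law of its data and output, and let $\Omega$ be the event $\|\tilde f\|_\infty\le A\eta_0$. We have $r_N(0)=\eta_0$, and $r_N(hq_k)\le\eta_k$ for $k\le\sqrt N$. Since $\|q_k\|_\infty\ge1$,
\begin{equation}\label{eq:test}
\Prob_0[\Omega]\ge0.9,\qquad\Prob_{hq_k}[\Omega]\le0.1\quad\text{if }k\le\sqrt N\text{ and }h\ge3A\eta_k .
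\end{equation}

\emph{Sequential sampling.} Take $h=3A\eta_k$. By the chain rule, the Kullback--Leibler divergence $\mathrm{KL}(\Prob_0\,\|\,\Prob_{hq_k})$ equals $h^2\E_0[\Gamma_{kk}]/(2\sigma^2)$. By \eqref{eq:test} and Pinsker's inequality it is at least $1$. Summing over $k$ and using \eqref{eq:Gamma},
\[
22N\ge\sum_{1\le k\le\sqrt N}\frac{N}{9A^2(k+1)\log(2k+2)}\ge\frac{cN\log\log N}{A^2}.
\]

\emph{Fixed points.} The interval $[N^{1/4},N^{1/2}]$ contains at least $c\log N$ blocks $[2^j,2^{j+1})$. By \eqref{eq:Gamma}, one of them contains a set $I$ of at least $2^{j-1}$ integers $k$ with $\Gamma_{kk}\le CN/(2^j\log N)$. Take $h=3A\eta_{2^{j+1}}$, so that $h^2/\sigma^2\le CA^22^j(\log N)/N$. The $\chi^2$-divergence of the mixture $|I|^{-1}\sum_{k\in I}\Prob_{hq_k}$ from $\Prob_0$ is given by
\[
1+\chi^2=\frac1{|I|^2}\sum_{k,k'\in I}\exp\bigl(h^2\Gamma_{kk'}/\sigma^2\bigr).
\]
By Cauchy--Schwarz, every exponent is at most $CA^2$. Suppose that $CA^2\le\frac18\log N$. The pairs with $|k-k'|\le\log_2N$ form a fraction $O(N^{-1/4}\log N)$ of all pairs, and each has a term of size at most $N^{1/8}$. For the other pairs $|\Gamma_{kk'}|\le16$, so the exponent is $O(N^{-1/2}\log^2N)$. Hence $\chi^2\to0$. The total variation distance then tends to zero as well, which contradicts \eqref{eq:test}.
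\end{proof}

For a given $N$ the proof uses only finitely many $q_k$. So it also applies to a sufficiently small closed neighborhood of $K$, which is a finite union of intervals. Even among finite unions of intervals, therefore, the price has no bound independent of the set and of $N$.

\section{Discussion}

In a fixed dimension, the accuracy of noisy polynomial approximation does not require a regular domain. Of the advantages of the interval, a bounded Lebesgue constant and optimal variance carry over to every compact set. A single set of points that suits all degrees does not.

We have not carried over the speed of \cite{MN}. Algorithm~\ref{alg:main} uses dense linear algebra, and we have analyzed it only in exact arithmetic. On an infinite set, Step 1 also needs a global search whose cost we have not bounded. It would be useful to find a fast implementation, and to remove the condition number from the step count in Theorem~\ref{thm:measure}.

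Our constants grow exponentially with $d$. Taking $m=dn$ allows $\kappa=e$, so the Lebesgue constant can be made independent of $d$, but the number of points and the variance then increase. The best tradeoff in high dimension is open. So is the question of whether a polynomial of degree $O(n)$ can replace the rational function $\hat f$ in the exact asymptotics of Theorem~\ref{thm:minimax}, for every rapidly decaying sequence.

Finally, Theorems~\ref{thm:adapt} and~\ref{thm:price} describe the worst compact sets. A characterization of the sets on which degree selection has bounded price would identify exactly where one family of points can play the full role of the Chebyshev points.

\begin{thebibliography}{99}\small

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. {\em SIAM J. Comput.}, 41:1704--1721, 2012.

\bibitem{BCCK} A.~Belloni, V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Some new asymptotic theory for least squares series: Pointwise and uniform results. {\em J. Econometrics}, 186:345--366, 2015.

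\bibitem{BBCL} T.~Bloom, L.~Bos, J.-P. Calvi, and N.~Levenberg. Polynomial interpolation and approximation in $\mathbb C^d$. {\em Ann. Polon. Math.}, 106:53--81, 2012.

\bibitem{BV} L.~Bos and M.~Vianello. Tchakaloff polynomial meshes. {\em Ann. Polon. Math.}, 122:221--231, 2019.

\bibitem{CL} J.-P. Calvi and N.~Levenberg. Uniform approximation by discrete least squares polynomials. {\em J. Approx. Theory}, 152:82--100, 2008.

\bibitem{CM} A.~Cohen and G.~Migliorati. Optimal weighted least-squares methods. {\em SMAI J. Comput. Math.}, 3:181--203, 2017.

\bibitem{DP} F.~Dai and A.~Prymak. Optimal polynomial meshes exist on any multivariate convex domain. {\em Found. Comput. Math.}, 24:989--1018, 2024.

\bibitem{DMVV} J.~van Doornmalen, M.~Molina, V.~Verdugo, and J.~Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.

\bibitem{DR} A.~Dvoretzky and C.~A. Rogers. Absolute and unconditional convergence in normed linear spaces. {\em Proc. Natl. Acad. Sci. USA}, 36:192--197, 1950.

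\bibitem{EMM} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. {\em J. Mach. Learn. Res.}, 7:1079--1105, 2006.

\bibitem{GL} A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\em Ann. Statist.}, 39:1608--1632, 2011.

\bibitem{GLT} Y.~K. Golubev, B.~Y. Levit, and A.~B. Tsybakov. Asymptotically efficient estimation of analytic functions in Gaussian noise. {\em Bernoulli}, 2:167--181, 1996.

\bibitem{HCN} J.~Haupt, R.~M. Castro, and R.~Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. {\em IEEE Trans. Inform. Theory}, 57:6222--6235, 2011.

\bibitem{KWW} J.~B. Kadane, G.~W. Wasilkowski, and H.~Wo\'zniakowski. On adaption with noisy information. {\em J. Complexity}, 4:257--276, 1988.

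\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. {\em Canad. J. Math.}, 12:363--366, 1960.

\bibitem{Korostelev} A.~P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. {\em Theory Probab. Appl.}, 38:737--743, 1993.

\bibitem{KU} D.~Krieg and M.~Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.

\bibitem{Kroo} A.~Kro\'o. On optimal polynomial meshes. {\em J. Approx. Theory}, 163:1107--1124, 2011.

\bibitem{LSW} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In {\em Proc. 37th International Conference on Machine Learning}, 2020.

\bibitem{Macaulay} F.~S. Macaulay. Some properties of enumeration in the theory of modular systems. {\em Proc. London Math. Soc.}, 26:531--555, 1927.

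\bibitem{MN} T.~Matsuda and Y.~Nakatsukasa. Polynomial approximation of noisy functions. arXiv:2410.02317, 2024.

\bibitem{NZ} Y.~Nakatsukasa and Y.~Zhang. Efficient function approximation under heteroskedastic noise. arXiv:2508.08683, 2025.

\bibitem{Stone} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. {\em Ann. Statist.}, 10:1040--1053, 1982.

\bibitem{atap} L.~N. Trefethen. {\em Approximation Theory and Approximation Practice, Extended Edition}. SIAM, Philadelphia, 2019.

\bibitem{Wainwright} M.~J. Wainwright. {\em High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem{Wynn} H.~P. Wynn. The sequential generation of D-optimum experimental designs. {\em Ann. Math. Statist.}, 41:1655--1664, 1970.

\bibitem{Zah} V.~P. Zaharjuta. Transfinite diameter, \v Ceby\v sev constants, and capacity for compacta in $\mathbb C^n$. {\em Math. USSR-Sb.}, 25:350--364, 1975.

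\end{thebibliography}

\end{document}
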